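# Minimax Conditioning of Quasi-Newton Methods on Strongly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shanno proved that, in his one-parameter family of quasi-Newton updates, the limit $t=\infty$ (BFGS) maximizes the smallest eigenvalue after one step. This paper treats $k$ steps on $\mu$-strongly convex functions with $L$-Lipschitz gradient, where $\kappa=L/\mu>1$.

For exact line searches we find the joint worst-case size of the extreme eigenvalues to first order in $k$. The worst case is taken over all dimensions and over initial matrices whose spectra lie in a fixed, arbitrarily wide interval. In this sense the best condition number that any choice of parameters can guarantee is $(\sqrt\kappa-1)^4k^2/(4\kappa)$. An explicit rule using the product $\mu L$ attains this value, and BFGS exceeds it by exactly the factor $(\kappa+1)^2/(4\kappa)$.

For arbitrary step lengths and constant $t>1$, the smallest eigenvalue is asymptotically at least $(1-1/t)/((\sqrt L-\sqrt\mu)^2k)$. This constant is sharp in every dimension $n\ge2$. For $t=1$ the smallest eigenvalue can decay geometrically, even with strong Wolfe steps.

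**I. Introduction.** A quasi-Newton method for minimizing $f$ on $\mathbb R^n$ takes the steps

$$x_{k+1}=x_k+s_k,\qquad s_k=-\alpha_kH_kg_k,\qquad g_k=\nabla f(x_k),\tag{1}$$

with $\alpha_k>0$ and $H_k$ positive definite. Put $y_k=g_{k+1}-g_k$, $a_k=s_k^Ty_k$ and $B_k=H_k^{-1}$. We often drop the index $k$ and write $+$ for $k+1$. Shanno's family [1] is

$$H_+=H+t\,\frac{ss^T}{a}-\frac{((t-1)s+Hy)((t-1)s+Hy)^T}{(t-1)a+y^THy}.\tag{2}$$

It contains the Davidon–Fletcher–Powell (DFP) update at $t=1$, Hoshino's update [4] at $t=2$, and the BFGS update at $t=\infty$.

For exact searches, Shanno showed that $H_+$ is positive definite when $t>1-1/\alpha$, and that it increases with $t$ in this range [1, Theorems 2 and 3]. His aim was to keep the smallest eigenvalue from approaching zero as $k$ grows. The theorem compares matrices at one step. It does not say what can be guaranteed after many steps, or which parameters give the best guarantee for the condition number.

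Shanno and Kettler [2] observed that under exact searches $t$ changes only the length of the next search vector, and they chose $t$ by controlling this length. Dixon [3] proved that the iterates do not depend on the parameters. Davidon [5] optimized the conditioning of a single update.

The standard estimates over many steps come from traces and determinants (Powell [6], [7]; Byrd and Nocedal [8]). They give $\operatorname{tr}B_k\le\operatorname{tr}B_0+Lk$ for BFGS, and a similar bound on $H_k$ for DFP. For exact searches, Dixon's theorem allows these to be combined into a bound of order $k^2$ on the BFGS condition number. With a Lipschitz Hessian and unit steps converging to a nondegenerate minimizer, the BFGS and DFP matrices converge [9]. Without such smoothness, the growth of Hessian approximations enters complexity bounds for trust-region methods [10]. Liu, Wang, Wen, Yuan and Zhang [11] recently constructed a nonconvergent DFP run with Wolfe steps, along which $\|B_k\|$ grows like $k^{4/3}$.

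The present paper determines the leading constants and the best choice of parameter. Sections III and IV treat exact searches, with the worst case taken over all dimensions. They show that $t=\infty$ is minimax for the smallest eigenvalue but not for the condition number. A rule that caps the length of the search vector is minimax for both. Section V allows arbitrary step lengths and finds, in fixed dimension, the exact dependence of the worst smallest eigenvalue on a constant $t>1$. It also treats the endpoint $t=1$.

**II. The Family of Approximating Matrices.** Norms are Euclidean, eigenvalues are ordered $\lambda_1\ge\lambda_2\ge\cdots$, and matrix inequalities refer to the semidefinite order. We assume $n\ge2$. Let $\mathcal F$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient, where $0<\mu<L$.

Multiplying $f$ by a positive constant and dividing $H_0$ by it preserves the iterates and the condition numbers. We therefore **normalize $\mu L=1$** and define

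$$\Lambda=L+\mu-2=\frac{(\sqrt\kappa-1)^2}{\sqrt\kappa},\qquad \chi=\frac{(L+\mu)^2}{4}=\frac{(\kappa+1)^2}{4\kappa}.$$

We use the interpolation theorem of Taylor, Hendrickx and Glineur [12]. Finitely many triples $(x_i,g_i,f_i)$ are the points, gradients and values of a member of $\mathcal F$ if and only if, for all $i,j$,

$$f_i-f_j-g_j^T(x_i-x_j)\ge\frac\mu2\|x_i-x_j\|^2+\frac{\|g_i-g_j-\mu(x_i-x_j)\|^2}{2(L-\mu)}.\tag{3}$$

Adding the two inequalities for consecutive iterates gives

$$\|y-s\|^2\le\Lambda a,\qquad\text{that is,}\qquad \|s\|^2+\|y\|^2\le(L+\mu)a.\tag{4}$$

Hence $\|s\|\|y\|/a\le\sqrt\chi$. The projector $P=I-sy^T/a$ has singular values $\|s\|\|y\|/a,1,\dots,1,0$.

Expansion of (2) yields

$$H_+=PHP^T+\frac{ss^T}a-\frac{vv^T}D,\qquad v=PHy,\quad D=(t-1)a+y^THy,\tag{5}$$

where the last term vanishes at $t=\infty$. Formula (2) is also the DFP update of $H+(t-1)ss^T/a$, so it preserves positive definiteness for $t\ge1$. Inverting it in this form gives, for $1<t\le\infty$ and $t^*=1/(1-1/t)$,

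$$B_+=B+t^*\frac{yy^T}a-\frac{((t^*-1)y+Bs)((t^*-1)y+Bs)^T}{(t^*-1)a+s^TBs}.\tag{6}$$

A *run* is a sequence (1), (2) for some $f\in\mathcal F$, with nonzero gradients. It is *exact* if $g_{k+1}^Ts_k=0$ at every step. A *rule* is any choice of the parameters $t_k$ that keeps the matrices positive definite. It may use complete knowledge of $f$.

Let $H_k^\infty,B_k^\infty$ be the matrices of an exact BFGS run, and put

$$q_k=g_k^TH_k^\infty g_k,\qquad p_k=-H_k^\infty g_k/q_k,\qquad d_k=p_k-p_{k-1},$$
$$G_k=H_k^\infty-q_kp_kp_k^T,\qquad C_k=B_k^\infty-g_kg_k^T/q_k.$$

Both $G_k$ and $C_k$ are positive semidefinite. The first lemma is the theorem of [2], [3] in the form that we need.

**LEMMA 1.** *With exact searches, every rule produces the BFGS iterates from the same $x_0,H_0$, and its matrices have the form*

$$H_k=G_k+\hat q_kp_kp_k^T,\qquad B_k=C_k+g_kg_k^T/\hat q_k,\qquad \hat q_k>0.\tag{7}$$

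*As $t_k$ increases through $(1-1/\alpha_k,\infty]$, the number $\hat q_{k+1}$ increases through $(0,q_{k+1}]$. Moreover $s=ap$, $p_+=Pd_+$, $G_+y=s$, and*

$$H_+^\infty=PGP^T+ss^T/a,\qquad B_+^\infty=C+yy^T/a,\tag{8}$$

$$G_+=(G-q_+d_+d_+^T)+ss^T/a,\qquad G-q_+d_+d_+^T\ge0.\tag{9}$$

*Proof.* Suppose that (7) holds at step $k$, as it does at step $0$. Since $Gg=0$ and $p^Tg=-1$, we have $Hg=-\hat qp$. Thus the search line does not depend on the rule. Exactness gives $a=\alpha\hat q$ and $s=ap$, and also $Pp=0$ and $P^Tg_+=g_+$. Formulas (5) and (6) now give (8).

Next,

$$v=PGy=PGg_+=H_+^\infty g_+=-q_+p_+,\qquad y^TGy=q_+.$$

So (5) has the form (7), with

$$\hat q_+=q_+(1-q_+/D),\qquad D=(t-1)\alpha\hat q+\hat q+q_+.$$

This proves the statement about the range of $\hat q_+$. The expression for $B_+$ follows from the Sherman–Morrison formula.

Finally, $v=Gy-q_+p$ gives $Gy=-q_+d_+$, and hence $Pd_+=p_+$. Substitution in (8) gives the identity in (9). The matrix in parentheses there is $G-Gyy^TG/(y^TGy)$, which is semidefinite and annihilates $y$. ∎

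The *capped rule* is defined by

$$\hat q_k=\min\{q_k,\ \|g_k\|/\|p_k\|\},\qquad k\ge1.\tag{10}$$

It selects the largest $t$ in Shanno's range for which $\|H_+g_+\|\le\|g_+\|$. Explicitly, it takes $t=\infty$ if $\|v\|\le\|g_+\|$, and otherwise solves $D=q_+/(1-\|g_+\|/\|v\|)$ for $t$. Without the normalization, the cap reads $\|H_+g_+\|\le\|g_+\|/\sqrt{\mu L}$.

**III. Bounding the Spectrum.** Fix $m\ge1$ and $M\ge1$. In this section $n\ge m$ and $M^{-1}I\le H_0\le MI$. The $O$-terms refer to $k\to\infty$, with constants depending only on $m,M,\kappa$.

For a threshold $K\ge2$ and a matrix $A\ge0$, define

$$\Phi(A)=\sum_i(\lambda_i(A)-K)^+=\max_\Pi\operatorname{tr}\Pi(A-KI),$$

where $z^+=\max(z,0)$ and $\Pi$ ranges over orthogonal projectors. The maximum is attained at the spectral projector $\Pi_A$ for the eigenvalues above $K$. For $A,A'\ge0$ we have

$$\Phi(A')\le\Phi(A)+\|\Pi_{A'}z\|^2\quad\text{if }A'\le A+zz^T,\tag{11}$$

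$$\Phi(A+zz^T)\ge\Phi(A)+(\|z\|^2-K)^+.\tag{12}$$

For (11), use $\Pi_{A'}$ as a trial projector for $A$. For (12), use both $\Pi_A$ and the projector onto the span of its range and $z$. Note also that $\sum_{i\le m}\lambda_i(A)\le\Phi(A)+mK$.

The next lemma shows that the two ends of the spectrum share a single allowance for growth.

**LEMMA 2.** *Suppose that $B$ is positive definite, $0\le G\le B^{-1}$, $Bs=y$, $Gy=s$, and (4) holds. Then*

$$\|\Pi_By\|^2+\|\Pi_Gs\|^2\le\Lambda_Ka,\qquad \Lambda_K=\Lambda\,\frac{1+1/K}{(1-1/K)^2}.$$

*Proof.* The two secant equations give $\|\Pi_Bs\|\le\|\Pi_By\|/K$ and $\|\Pi_Gy\|\le\|\Pi_Gs\|/K$. The left side is therefore at most

$$(1-1/K)^{-2}(y-s)^T(\Pi_B+\Pi_G)(y-s).$$

Further,

$$K\,\Pi_B\Pi_G\Pi_B\le\Pi_BG\Pi_B\le\Pi_BB^{-1}\Pi_B\le\Pi_B/K.$$

Hence $\|\Pi_B+\Pi_G\|\le1+\|\Pi_G\Pi_B\|\le1+1/K$. Now apply (4). ∎

The capped rule can add as much as $r_j=\|g_j\|\|p_j\|$ to each end of the spectrum. We show that this amount is covered by the earlier subtractions from $G$ and $C$.

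**LEMMA 3.** *In an exact run of $k$ steps, take $K=k^{1/3}$ and $E_j=\Phi(G_j)+\Phi(C_j)$. Then, for all $j\le k$,*

$$E_j+2r_j\le\Lambda k+O(k^{2/3}).$$

*Proof.* Take $k$ so large that $K\ge\max(2,M)$. Then $E_0=0$ and $r_0\le M^2\le k^{2/3}$. Let $s,y,a$ belong to step $l-1$. Applying (11) and (12) to (8) and (9), we obtain

$$\Phi(G_l)+(q_l\|d_l\|^2-K)^+\le\Phi(G_{l-1})+\|\Pi_{G_l}s\|^2/a,\tag{13}$$

$$\Phi(C_l)+(\|g_l\|^2/q_l-K)^+\le\Phi(B_l^\infty)\le\Phi(C_{l-1})+\|\Pi_{B_l^\infty}y\|^2/a.\tag{14}$$

Let $\ell_l\ge0$ be the sum of the two positive parts on the left. Lemma 2 applies to $B_l^\infty$ and $G_l$, so

$$E_j+\sum_{l=1}^j\ell_l\le\Lambda_Kk=\Lambda k+O(k^{2/3}).\tag{15}$$

The arithmetic-geometric mean inequality and $\|p_l\|\le\sqrt\chi\|d_l\|$ give

$$\ell_l+2K\ge2\|g_l\|\|d_l\|\ge2r_l/\sqrt\chi.\tag{16}$$

Since $\|y_l\|\|p_l\|\le\sqrt\chi$, we also have

$$\|g_{l+1}\|\|p_l\|\le r_l+\sqrt\chi.\tag{17}$$

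If $r_j\le k^{2/3}$, the result follows from (15). Otherwise let $i<j$ be the last index with $r_i\le k^{2/3}$. For large $k$, (16) gives $\ell_l\ge k^{2/3}/\sqrt\chi$ whenever $i<l\le j$. By (15), $j-i=O(k^{1/3})$.

By (17), $\|g_{l+1}\|\le(1+\sqrt\chi\,k^{-2/3})\|g_l\|$ for $i<l<j$. Consequently

$$\|g_j\|\le(1+O(k^{-1/3}))\|g_l\|,\qquad i<l\le j.$$

Writing $p_j=p_i+\sum_{l=i+1}^jd_l$ and using (15)–(17), we find

$$2r_j\le(1+O(k^{-1/3}))\Big(2\|g_{i+1}\|\|p_i\|+\sum_{l=i+1}^j(\ell_l+2K)\Big)\le\sum_{l=1}^j\ell_l+O(k^{2/3}).$$

Together with (15), this proves the lemma. ∎

**THEOREM 1.** *Consider an exact run of $k$ steps, in any dimension $n\ge\max(2,m)$, with $M^{-1}I\le H_0\le MI$.*

(a) *For BFGS,*

$$\sum_{i=1}^m\lambda_i(B_k)+\frac{\lambda_1(H_k)}\chi+\sum_{i=2}^m\lambda_i(H_k)\le\Lambda k+O(k^{2/3}).$$

(b) *For the capped rule,*

$$\sum_{i=1}^m\lambda_i(B_k)+\sum_{i=1}^m\lambda_i(H_k)\le\Lambda k+O(k^{2/3}).$$

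*Proof.* Take $K=k^{1/3}$. By (4) and (14), $\Phi(B_k^\infty)\le\Phi(C_{k-1})+O(1)$.

(a) Write $G=G_{k-1}$, $P=P_{k-1}$ and $A=PGP^T$. By (8), $H_k=A+O(1)$. Let the columns of $Z$ be $m$ leading orthonormal eigenvectors of $A$. In view of the singular values of $P$, there is a unit $m$-vector $\zeta$ such that

$$Z^TPP^TZ\le S:=I+(\chi-1)\zeta\zeta^T.$$

Thus $Y=P^TZS^{-1/2}$ has $m$ columns and norm at most one. Therefore

$$\sum_{i\le m}\lambda_i(G)\ge\operatorname{tr}Y^TGY=\operatorname{tr}S^{-1}Z^TAZ\ge\sum_{i\le m}\lambda_i(A)-(1-1/\chi)\lambda_1(A).$$

The expression in (a) is hence at most $E_{k-1}+2mK+O(1)$, and Lemma 3 applies.

(b) It suffices to bound $\Phi(B_k)+\Phi(H_k)$. If $\hat q_k=\|g_k\|/\|p_k\|$, then (7) and (11) bound this sum by $E_k+2r_k$.

Otherwise $\hat q_k=q_k$ and $q_k\|p_k\|\le\|g_k\|$. Then $B_k=B_k^\infty$, while (7), (11) and (13) give

$$\Phi(H_k)\le\Phi(G_{k-1})+q_k(\|p_k\|^2-\|d_k\|^2)+K+O(1).$$

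By (17),

$$q_k(\|p_k\|^2-\|d_k\|^2)\le2q_k\|p_k\|\|p_{k-1}\|\le2\|g_k\|\|p_{k-1}\|\le2r_{k-1}+2\sqrt\chi.$$

The sum is now at most $E_{k-1}+2r_{k-1}+K+O(1)$. In both cases Lemma 3 completes the proof. ∎

**IV. Selecting the Parameter.** We next show that neither inequality of Theorem 1 can be improved to first order, and that no rule does better than (b). The examples are limits of runs in which each step nearly reaches the minimizer.

A *chain* consists of a positive definite $H_0$, nonzero vectors $g_0,\dots,g_k$ and numbers $\alpha_j>0$ satisfying

$$s_j=-\alpha_jH_jg_j,\qquad g_{j+1}^Ts_j=0,\qquad y_j=\sigma_jg_{j+1}-g_j,\qquad\|y_j-s_j\|^2<\Lambda s_j^Ty_j.$$

Here $H_{j+1}$ is the BFGS update of $H_j$ with $s_j,y_j$. We require $\sigma_j=0$ for $j<k-1$, and $\sigma_{k-1}\in\{0,1\}$.

**LEMMA 4.** *Given a chain, there are exact BFGS runs of $k$ steps from the same $H_0$ whose final matrix and final gradient direction are arbitrarily close to $H_k$ and $g_k/\|g_k\|$.*

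*Proof.* For small $\tau>0$, put $\tau_0=1$ and $\tau_{j+1}=(\sigma_j+\tau)\tau_j$. Start with $\tilde x_0=0$, $\tilde f_0=0$, $\tilde g_0=g_0$ and $\tilde H_0=H_0$. Set

$$\tilde s_j=-\alpha_j\tilde H_j\tilde g_j,\qquad\tilde x_{j+1}=\tilde x_j+\tilde s_j.$$

Let $\tilde g_{j+1}$ be the orthogonal projection of $\tau_{j+1}g_{j+1}$ onto $\tilde s_j^\perp$. Update the matrix by BFGS, and put

$$\tilde f_{j+1}=\tilde f_j+\tfrac12(\tilde g_j+\tilde g_{j+1})^T\tilde s_j.$$

The update is unchanged when $s$ and $y$ are scaled together. By induction, $\tilde H_j\to H_j$, $\tilde g_j/\tau_j\to g_j$ and $\tilde s_j/\tau_j\to s_j$ as $\tau\to0$. For $i<j$ it follows that

$$\frac{\tilde x_j-\tilde x_i}{\tau_i}\to s_i,\qquad\frac{\tilde g_j-\tilde g_i}{\tau_i}\to y_i,\qquad\frac{\tilde f_j-\tilde f_i}{\tau_i^2}\to(g_i+\tfrac12y_i)^Ts_i.$$

After division by $\tau_i^2$, both inequalities (3) for this pair therefore tend to

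$$\frac{s_i^Ty_i}2\ge\frac\mu2\|s_i\|^2+\frac{\|y_i-\mu s_i\|^2}{2(L-\mu)}.$$

This is (4), which holds strictly in a chain. For small $\tau$ the data thus come from a member of $\mathcal F$. The searches are exact by construction. ∎

**THEOREM 2.** *Let $b_1\ge\dots\ge b_m\ge0$, $h_1\ge\dots\ge h_m\ge0$ and $\epsilon>0$. There is an $M$ such that the following holds for all large $k$, with $n=k+2m+1$.*

(a) *If $\sum b_i+h_1/\chi+\sum_{i\ge2}h_i\le\Lambda$, then some exact BFGS run in $\mathbb R^n$ with $M^{-1}I\le H_0\le MI$ satisfies*

$$\lambda_i(B_k)\ge(b_i-\epsilon)k,\qquad\lambda_i(H_k)\ge(h_i-\epsilon)k,\qquad i=1,\dots,m.\tag{18}$$

(b) *If $\sum b_i+\sum h_i\le\Lambda$, then there are $f\in\mathcal F$ on $\mathbb R^n$, a point $x_0$, and $H_0$ with $M^{-1}I\le H_0\le MI$, for which the exact run of every rule satisfies (18).*

*Proof.* We first construct a block of $N$ chain steps. Choose $\eta^2<\Lambda$, $0<\delta<1$ and $N$ so that

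$$\gamma=(N-1)\eta^2-\delta N(1+\Lambda)$$

is positive and $\gamma/N$ is as close to $\Lambda$ as desired. For orthonormal vectors $u_1,\dots,u_N,e$, put $v_j=u_j+\eta e$ for $j<N$, and $v_N=u_N$. On their span define

$$A_j(c)=c\,ee^T+\sum_{l\le j}v_lv_l^T+\delta\sum_{l>j}v_lv_l^T,\qquad c\ge1.$$

Since $A_{j-1}u_j=\delta v_j$, there are two ways of passing from $A_{j-1}$ to $A_j$ by a chain step with $y=-g$:

- if $B=A_{j-1}$, take $g=v_j$ and $s=-u_j$, which gives $B_+=A_j$;
- if $H=A_{j-1}$, take $g=u_j$ and $s=-v_j$, which gives $H_+=A_j$.

In both cases $a=1$ and $\|y-s\|^2\le\eta^2$, and each $g$ is orthogonal to the preceding step of the block. The last step is $-u_N$, and $A_Nu_N=u_N$.

Put $\beta_0=\lambda_1(A_0(1))\ge1$. By continuity, every $\beta\ge\beta_0$ equals $\lambda_1(A_0(c))$ for some $c\ge1$. By monotonicity and interlacing, the other $N$ eigenvalues of $A_0(c)$ lie between $\lambda_{\min}(A_0(1))$ and $\delta$. Choose $M$ so that $[M^{-1},M]$ contains this interval and $\beta_0$. Since $\beta\le c+\delta N(1+\Lambda)$, we have

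$$\lambda_1(A_N(c))\ge c+(N-1)\eta^2\ge\beta+\gamma.\tag{19}$$

We now join blocks together. Designate $2m$ orthonormal eigenvectors of $H_0$ as *active*. Give $m$ of them the $B_0$-eigenvalue $\beta_0$, and the other $m$ the $H_0$-eigenvalue $\beta_0$.

A block acts on the span of one active eigenvector and $N$ previously unused eigenvectors of $H_0$. The eigenvalues of the unused vectors have had no effect so far. We may therefore prescribe them in $[M^{-1},M]$ so that $B$, or $H$ as appropriate, is orthogonally similar on this span to $A_0(c)$. The block leaves the matrix unchanged on the orthogonal complement.

A leading eigenvector of $A_N(c)$ becomes the new active vector. Its eigenvalue exceeds one, so it is orthogonal to $u_N$. The first gradient of the next block is thus orthogonal to the last step of this one, and we obtain a chain. It can be lengthened without changing the matrix by *idle* steps $g=-s=-y=u$, where $u$ is an unused eigenvector with eigenvalue one.

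(b) Give the active vectors $\lfloor b_i(k-1)/(\Lambda N)\rfloor$ and $\lfloor h_i(k-1)/(\Lambda N)\rfloor$ blocks, respectively. These use at most $k-1$ steps. Complete the chain to $k$ steps with idle steps, and let $g_k=u$ be one more unused unit eigenvector with eigenvalue one.

If $\gamma/N$ is close enough to $\Lambda$ and $k$ is large, (19) gives (18) with $\epsilon/2$ in place of $\epsilon$. The same bounds hold for $C_k=B_k-uu^T$ and $G_k=H_k-uu^T$. By Lemma 4 there is an exact run whose $C_k$ and $G_k$ satisfy (18). By (7), every rule has $B_k\ge C_k$ and $H_k\ge G_k$.

(a) Build $k-1$ steps in the same way, with $h_1/\chi$ in place of $h_1$. Let $w$ be the corresponding active vector and $\beta$ its $H$-eigenvalue. With an unused unit eigenvector $u$ of eigenvalue one, take the last step to be

$$g_{k-1}=u,\qquad s=-\sqrt\chi\,u,\qquad g_k=\rho w,\qquad y=\rho w-u,$$

where $\rho>0$ and $1+\rho^2<\chi$. This is a chain step with $\sigma_{k-1}=1$, because

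$$\|s\|^2+\|y\|^2<2\chi=(L+\mu)a.$$

It acts only on the span of $u$ and $w$. Since $Pw=w+\rho u$, formula (5) gives an eigenvalue of at least $(1+\rho^2)\beta$ in this plane. Take $1+\rho^2$ close to $\chi$ and apply Lemma 4. ∎

For a given rule, define

$$W=\sup_M\ \limsup_{k\to\infty}\ \sup\frac{1}{k\,\lambda_{\min}(H_k)},\qquad\Gamma=\sup_M\ \limsup_{k\to\infty}\ \sup\frac{\operatorname{cond}(H_k)}{k^2}.$$

Here $\operatorname{cond}$ is the spectral condition number. The inner suprema are over exact runs of $k$ steps, in all dimensions, with $M^{-1}I\le H_0\le MI$.

**COROLLARY.** *Every rule has $W\ge\Lambda$ and $\Gamma\ge\Lambda^2/4$. The capped rule has*

$$W=\Lambda,\qquad\Gamma=\frac{\Lambda^2}4=\frac{(\sqrt\kappa-1)^4}{4\kappa}.$$

*BFGS has $W=\Lambda$ and $\Gamma=\chi\Lambda^2/4$.*

*Proof.* Take $m=1$ and recall that $\operatorname{cond}(H_k)=\lambda_1(B_k)\lambda_1(H_k)$. The upper bounds follow from Theorem 1 and the arithmetic-geometric mean inequality. For the lower bounds, use Theorem 2(b) with $(b_1,h_1)=(\Lambda,0)$ and $(\Lambda/2,\Lambda/2)$, and Theorem 2(a) with $(\Lambda/2,\chi\Lambda/2)$. ∎

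**V. Conditioning Without Exact Searches.** When the step lengths are unrestricted, Lemma 1 is no longer available and the influence of $t$ accumulates. We take $t$ constant and use the Armijo and strong curvature conditions

$$f(x_+)\le f(x)+c_1g^Ts,\qquad|g_+^Ts|\le c_2|g^Ts|.\tag{20}$$

**THEOREM 3.** *Let $1<t\le\infty$ and $n\ge\max(2,m)$.*

(a) *Every run with $M^{-1}I\le H_0\le MI$ and arbitrary positive step lengths satisfies*

$$\Big(1-\frac1t\Big)\sum_{i\le m}\lambda_i(B_k)+\frac1t\sum_{i\le m}\lambda_i(H_k)\le\Lambda k+O(\sqrt k),$$

*with a constant depending only on $m,M,\kappa$. In particular, every infinite run has*

$$\liminf_{k\to\infty}k\lambda_{\min}(H_k)\ge(1-1/t)/\Lambda.$$

(b) *For every $\epsilon>0$ and $0<c_1<1$, there is an infinite run in $\mathbb R^n$ that converges to the minimizer, satisfies the Armijo condition, and has*

$$\limsup_{k\to\infty}k\lambda_{\min}(H_k)\le(1-1/t)/\Lambda+\epsilon.$$

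*Proof.* (a) Formulas (2) and (6) give $H_+\le H+tss^T/a$ and $B_+\le B+t^*yy^T/a$. Apply (11), and then Lemma 2 with $B_+$ and $G=H_+$. The quantity $\Phi(B)/t^*+\Phi(H)/t$ increases by at most $\Lambda_K$ at each step, the second term being omitted when $t=\infty$. Take $K=\sqrt k$.

(b) It is enough to treat $n=2$, since further variables can be given the identity Hessian and started at zero. Choose $\eta>0$ with $\eta^2<\Lambda$, a number $\rho>(t^*-1)\eta$, and an integer $N$. Put

$$\omega(z)=t^*z^2-\frac{(\rho-(t^*-1)z)^2}{t^*},\qquad\gamma=N\omega(\eta)+\omega(0).$$

These choices can make $\gamma/(N+1)$ positive and arbitrarily close to $t^*\Lambda$.

The run consists of cycles of $N+1$ steps. At the start of a cycle there are orthonormal $u,e$ and $r>0$ such that

$$B=\lambda uu^T+c\,ee^T,\qquad|\lambda-1|\le c^{-1/2},\qquad x=g=-r(u-\rho e).\tag{21}$$

Asymptotic notation in this proof refers to $c\to\infty$, uniformly over the states (21).

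Let $Q=(u+\eta e)(u+\eta e)^T+ee^T$. Its determinant is $1$ and its trace is $2+\eta^2$, so its eigenvalues lie in $(\mu,L)$. Take a smooth $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For this cycle, add to the function $\frac12\|z\|^2$ the term

$$\tfrac12\,\psi\big(\xi\ln(c^2\|z-x\|/r)\big)\,(z-x)^T(Q-I)(z-x).\tag{22}$$

The Hessian of the sum differs from $I+\psi(Q-I)$ by at most a constant times $\xi$, independently of $r$ and $c$. Fix $\xi>0$ so small that its spectrum lies in $[\mu,L]$. The term (22) is supported in the disc of radius $r/c^2$ about $x$.

Take $N$ steps short enough to remain in the smaller disc where $\psi=1$. Then take one step of length $\ell r$, where $\ell c$ lies in a fixed compact subinterval of $(0,\infty)$. Call its endpoint $x'$, and assign to it the gradient $x'$.

We follow the matrix in the basis $u,e$. Suppose that it differs from its starting value by $O(1)$, with first diagonal entry $1+o(1)$. At the start of each step, $-g/r=u-\rho e+O(c^{-2})$. After scaling $s$ and $y$ together so that $\|s\|=1$, we obtain

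$$s=u+O(1/c),\qquad Bs=u-\rho e+o(1),\qquad y=u+\eta_0e+O(1/c).$$

The second relation holds because $Bs$ is parallel to $g$ and has first component $1+o(1)$. In the third, $\eta_0=\eta$ for the first $N$ steps and $\eta_0=0$ for the last. Formula (6) gives

$$B_+-B=\begin{pmatrix}0&\eta_0+\rho\\ \eta_0+\rho&\omega(\eta_0)\end{pmatrix}+o(1).$$

The supposition therefore persists through the cycle.

Put $b=N(\eta+\rho)+\rho$. At the end of the cycle the large eigenvalue is $c'=c+\gamma+o(1)$, and the eigenvectors are

$$u'=u-(b/c)e+o(1/c),\qquad e'=e+(b/c)u+o(1/c).$$

The secant equation for the last step shows that the other eigenvalue is $1+O(1/c)$. Also $-x'/r=(1-\ell)u-\rho e+o(1/c)$, so

$$-\frac{x'^Te'}{x'^Tu'}=\rho+\rho\ell-(1+\rho^2)\frac bc+o(1/c).$$

By the intermediate value theorem this ratio equals $\rho$ for some $\ell$ between one half of and twice $(1+\rho^2)b/(\rho c)$. This choice restores (21). Starting with $c$ large enough, we can repeat the cycle indefinitely.

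The decrease $\|x\|-\|x'\|$ has exact order $r/c$. The supports of the terms (22) therefore lie in disjoint annuli, and all the assigned gradients are those of the resulting function. Since $c$ grows linearly with the number of cycles, the iterates tend to zero. The function is smooth away from zero, with Hessian between $\mu I$ and $LI$, and its gradient tends to zero there. Hence it belongs to $\mathcal F$.

Each step has $\|s\|=O(r/c)$ and $-g^Ts=(1+o(1))r\|s\|$. The Armijo condition thus holds if the initial $c$ is large. Finally, $\lambda_1(B_k)/k\to\gamma/(N+1)$. ∎

The bound on the smallest eigenvalue degenerates as $t\to1$. At $t=1$ no polynomial bound survives, even under both conditions (20). A two-step spiral, realized by local corrections of a quadratic, was used in [11] to prove nonconvergence. We use a spiral of this kind with a fixed turning angle.

**THEOREM 4.** *Let $n\ge2$, $\kappa>1$, $0<c_1<\frac12$ and $c_1<c_2<1$. There is an infinite DFP run, converging to the minimizer and satisfying (20), for which $\lambda_{\min}(H_k)=O(\gamma^k)$ with some $\gamma<1$.*

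*Proof.* Again take $n=2$. Identify the plane with $\mathbb C$, with real inner product $\langle\cdot,\cdot\rangle$. Fix $0<\sigma<\min(c_2,\frac12)$ and a small $\theta>0$. Put $\omega=e^{i\theta}$ and $z=\omega\cos\theta$. For a small real $\xi$, define

$$x_0=1,\qquad x_1=z+\sigma(1-z),\qquad g_0=1+i\xi,\qquad g_1=x_1+\theta^2\omega.$$

Then $s_0=(1-\sigma)i\omega\sin\theta$. The symmetric matrix with $H_1y_0=s_0$ and determinant $\delta>0$ is

$$H_1=\big(s_0s_0^T+\delta\,(iy_0)(iy_0)^T\big)/a_0.\tag{23}$$

Start the run at $x_1$ with this matrix.

Let $x_2$ be the point nearest the origin on the search line from $x_1$. For a real $\xi'$ to be chosen, set

$$g_2=x_2(1+i\xi'),\qquad x_3=x_2x_1,\qquad g_3=x_2g_1.$$

This is the original configuration multiplied by $x_2$, with $\xi'$ in place of $\xi$.

The DFP update satisfies $\det H_+=(a/y^THy)\det H$. Representing $H_2$ as in (23), we see that $s_2$ is parallel to $H_2g_2$ exactly when

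$$\langle s_1,g_2\rangle\langle is_2,s_1\rangle+\frac{\delta a_1}{y_1^TH_1y_1}\langle iy_1,g_2\rangle\langle s_2,y_1\rangle=0.\tag{24}$$

All terms are smooth near $(\xi,\delta,\xi')=0$. When $\delta=0$, we have $x_2=z$ and $s_1=\sigma i\omega\sin\theta$, and the left side of (24) is a nonzero constant times $\xi'$. The implicit function theorem gives a solution $\xi'=O(\delta)$. Both $\langle g_1,s_1\rangle$ and $\langle g_2,s_2\rangle$ are negative, so the step lengths are positive.

At $\xi=\delta=0$ we have $y_0=s_0+\theta^2\omega$, $y_1=s_1-\theta^2\omega$, $s_2=zs_0$ and $y_2=zy_0$. Hence, as $(\xi,\delta)\to0$,

$$\frac{\det H_3}{\delta}\to\frac{a_0a_1}{\langle s_0,y_1\rangle^2}\cdot\frac{a_1a_2}{\langle s_1,y_2\rangle^2}=\Big(\cos\theta+\frac{\theta^2}{1-\sigma}\Big)^{-2}<1.$$

For $\xi=0$ and small initial $\delta$, the cycle can thus be repeated indefinitely, with $(\xi,\delta)$ as small as we please throughout. The determinants decay geometrically, and $\lambda_{\min}(H_k)\le\sqrt{\det H_k}$.

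It remains to construct $f$. Each step reduces the modulus and increases the argument by an amount between $\sigma\theta/2$ and $2\theta$. Any two consecutive steps multiply the modulus by at most $1-\theta^2/3$.

Consider indices $j<l$. If the total turn between them is at most $\pi$, the difference of arguments separates the points. Otherwise there are at least $\pi/(2\theta)$ steps between them, and the difference of moduli does so. In both cases $|x_j-x_l|\ge\nu\theta|x_j|$, where $0<\nu<1$ depends only on $\sigma$. Also $|g_j-x_j|\le2\theta^2|x_j|$.

Take a smooth $\psi$ supported in the unit disc and equal to one near zero, and put

$$f(x)=\frac{|x|^2}2+\sum_{j\ge1}\psi\Big(\frac{3(x-x_j)}{\nu\theta|x_j|}\Big)\langle g_j-x_j,x-x_j\rangle.$$

The supports are disjoint, so $\nabla f(x_j)=g_j$ and $f(x_j)=|x_j|^2/2$. Away from zero the Hessian is $I+O(\theta)$, and the gradient tends to zero at zero. Thus $f\in\mathcal F$ for small $\theta$.

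At $\xi=\delta=0$, the two types of step have

$$\Big(\frac{f(x_+)-f(x)}{g^Ts},\ \frac{|g_+^Ts|}{|g^Ts|}\Big)=\Big(\frac{1+\sigma}2,\sigma\Big)\quad\text{and}\quad\Big(\frac12,0\Big).$$

By continuity, (20) holds throughout when the initial $\delta$ is small enough. ∎

**VI. Discussion.** With exact searches, the choice $t=\infty$ gives the best possible guarantee for the smallest eigenvalue. Its cost falls on the largest eigenvalue, whose worst case is multiplied by $\chi$. The capped rule removes this factor without any first-order loss in the guarantee at the other end of the spectrum. By Lemma 1, it changes the matrices and leaves the iterates as they are.

The cap requires the product $\mu L$, but two alternatives do not. Choosing $t$ in Shanno's range to minimize $\operatorname{cond}(H_+)$ also gives $\Gamma=\Lambda^2/4$, since by (7) the available matrices do not depend on earlier choices. For constant finite $t>1$, Theorem 3(a) gives

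$$\Gamma\le\frac{t^2}{t-1}\cdot\frac{\Lambda^2}4.$$

Hoshino's value $t=2$ is therefore within a factor of four of the optimum, and it has smaller $\Gamma$ than BFGS whenever $\kappa>7+4\sqrt3$.

The lower bounds have definite limits. In Theorem 2 the dimension grows with $k$, and $M$ depends on $\epsilon$. The best constants for exact searches in a fixed dimension, or from $H_0=I$, are not determined here. The steps in Theorem 3(b) satisfy the Armijo condition, but are too short for the curvature condition with a fixed $c_2<1$. Finally, the examples are required only to have Lipschitz gradients, so they do not conflict with the convergence of the matrices proved in [9].
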